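\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\bar{\epsilon}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\relu}{\operatorname{ReLU}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title{Deep Q-Networks of Every Depth and Width\\ Can Converge to the Worst Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Deep Q-Network (DQN) algorithm is known to settle on bad policies when its network is replaced by a small linear model. The accepted explanation is that approximation error creates bad fixed points. This suggests that a sufficiently expressive network is safe. We prove that it is not. For every depth, we construct a two-state episodic problem on which DQN converges, with high probability, to a policy with the lowest possible return. The result covers ReLU networks with bias-free hidden layers and an affine output layer, for all widths and all initial weights, once the rewards are on a large enough scale and the stepsizes are small enough. It applies to the sampled algorithm, with $\epsilon$-greedy exploration, a finite replay buffer, and periodic target updates. The network can represent every Q-function, and its weights stay bounded. Under simple conditions on the initialization, it also stays in a region where $Q^*$ is the only fixed point. The cause is an oscillation, created by training the hidden layers, whose Bellman error does not average to zero. This cannot happen in an equally expressive linear model. Our main tool shows that a deep ReLU network trained on one input from small weights stays nearly rank one for all time, under arbitrary error signals and arbitrarily many changes of its activation pattern.
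\end{abstract}

\section{Introduction}
\label{s:intro}

The Deep Q-Network (DQN) algorithm \cite{mnih} fits a neural network to the optimal Q-value function $Q^*$. It collects transitions with an $\epsilon$-greedy policy, replays them from a buffer, and scores them against a target network. Gopalan and Thoppe \cite{gt} asked three questions about it. Does its policy improve monotonically? Does it reach a locally optimal policy? Is the final policy at least as good as the initial one? Their experiments pointed to three negative answers. Their theory supports these answers for \emph{linear} DQN, in which fixed features replace the network. There, the iterates can be drawn to a fixed point of a projected Bellman operator whose greedy policy is the worst one.

The questions concern neural networks, however, and there is a good reason to expect a large network to escape such traps. If the network can adjust every Q-value independently, the projection disappears and $Q^*$ is the only fixed point. In a linear model this excludes bad limit policies, even when the values oscillate forever (Proposition~\ref{p:linear}). One might therefore believe that a DQN with enough capacity either finds an optimal policy or visibly fails to settle.

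We show that this belief is false. In our example, the first action of an episode decides almost all of the return. One action ends the episode at a cost, and the others cost almost nothing. DQN eventually prefers the costly action and never changes its mind, although it keeps trying all the others.

The mechanism has three parts. First, when the values to be fitted are large compared with the initial weights, the layers align. An update to one action then rescales the values of all actions. Second, bootstrapping feeds this rescaling back into the targets, and the values at one state oscillate. Third, the network moves faster when its weights are larger, so it corrects overestimates more quickly than underestimates. One action is left with a positive average Bellman error. The output bias accumulates this error and carries it to the start state.

\textbf{Key contributions}:
\begin{enumerate}
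\item \emph{Convergence of neural DQN to the worst policy.} Theorem~\ref{t:main} holds for every depth, every choice of widths, and every initialization. All layers are trained, replay is not idealized, and boundedness of the iterates is proved. It answers the three questions of \cite{gt} negatively for deep ReLU networks.

\item \emph{A trap that is not a fixed point.} The failure occurs while the hidden layers stay active and $Q^*$ is the only stationary point (Proposition~\ref{p:alive}). Hence an analysis of Bellman fixed points, projected or not, cannot identify the limit policies of neural DQN.

\item \emph{A reduction that is valid for all time.} Lemma~\ref{l:align} reduces the training of a deep ReLU network on one input to a recursion with one variable per action. It makes no assumption on the activation pattern, and the updates need not descend any loss.
\end{enumerate}

\textbf{Related work}: The closest results are the worst-policy examples of Gopalan and Thoppe \cite{gt} and of Young and Sutton \cite{young}. Later work on linear Q-learning studies stability \cite{meyn,liu} and the solutions of the projected Bellman equation \cite{lim,mehta}. The bad limit policies in this literature come from features that cannot represent all Q-functions. The local instability that we use resembles Baird's example \cite{baird}, in which many values bootstrap from a single one. In our case the harmful features are produced by training.

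For nonlinear models, Tsitsiklis and Van Roy \cite{tvr} built a parametrization on which temporal-difference (TD) learning diverges. Brandfonbrener and Bruna \cite{bb} generalized it, and used homogeneity to bound the values learned by ReLU networks. Our identity \eqref{e:bias} is a relative of their norm identity. These results concern policy evaluation and do not address the limit of a greedy policy. Positive results for neural Q-learning assume a nearly linear network \cite{cai,xu}, an exact regression step \cite{fan}, a large output scale \cite{zhang20}, or a start near the solution \cite{zhang23}. The two-layer version of our architecture also appears in a recent study of feature evolution in TD learning \cite{li}. Values that blow up and recover \cite{hasselt} and features that lose rank \cite{kumar} have both been observed in experiments.

Our reduction uses the conservation laws of Du, Hu, and Lee \cite{du}. The equation it leads to is the one derived by Arora, Cohen, and Hazan \cite{arora} for balanced deep \emph{linear} networks. Low-rank structure in supervised training is studied in \cite{ji,le}. The new step here is to control the conservation laws that fail whenever a ReLU switches.

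\section{Preliminaries}

We first describe the algorithm. We then record what full capacity guarantees in the linear case. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

\subsection{DQN with a ReLU Network}

We consider a finite episodic Markov decision process (MDP) with actions $1,\dots,m$, rewards $r$, transition law $\bP$, and discount factor $\gamma<1$. Each episode begins at a fixed start state. When it reaches the terminal state $\dagger$, a new episode begins. The \emph{return} $J(\pi)$ of a policy is its expected discounted reward in one episode. We write $\cT$ for the Bellman optimality operator.

States are real numbers. A network of depth $L\ge2$ has one output per action:
\begin{equation}
\label{e:net}
Q_\theta(s,\cdot)=c+W_L\relu\big(W_{L-1}\cdots\relu(W_1s)\big)\in\bR^m .
\end{equation}
The hidden widths are arbitrary. We put $\bW=(W_1,\dots,W_L)$ and $\theta=(\bW,c)$. Gradients are computed by backpropagation with $\relu'(0)=0$.

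Let $Q_n=Q_{\theta_n}$, and let $\pi_n$ be its $\epsilon$-greedy policy, with ties broken by any fixed order. At step $n$, DQN draws an action from $\pi_n(\cdot|s_n)$ at the current state $s_n$. It stores the transition in a buffer that keeps the latest $N$ transitions. It then draws $M$ transitions independently and uniformly from the buffer. Let $f_n(s,a,s')$ be the fraction of these that equal $(s,a,s')$. The update is
\begin{equation}
\label{e:dqn}
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_n\sum_{s,a,s'}f_n(s,a,s')\,\delta_n(s,a,s')\,\nabla Q_{\theta_n}(s,a),\\
\delta_n(s,a,s')&=r(s,a)+\gamma\max_{a'}Q_{P\lfloor n/P\rfloor}(s',a')-Q_n(s,a).
\end{aligned}
\end{equation}
Here $P$ is the target-network period, and all values at $\dagger$ are zero. The stepsizes are always deterministic, positive, and nonincreasing, with $\sum_n\alpha_n=\infty$.

\subsection{Limit Policies of Linear DQN}

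Suppose instead that $Q_\theta=\Phi\theta$. Where a policy $\pi$ is uniquely greedy, the limiting differential inclusion of \cite{gt} is the affine equation
\begin{equation}
\label{e:linear}
\dot\theta=\Phi^TD_\pi(r+\gamma P_\pi\Phi\theta-\Phi\theta).
\end{equation}
Here $D_\pi$ is the positive diagonal matrix of sampling frequencies, and $P_\pi$ is the state-action transition matrix of $\pi$.

\begin{proposition}
\label{p:linear}
Suppose $\Phi$ has full row rank. If $\pi$ is greedy at all large times along a bounded solution of \eqref{e:linear}, then $\pi$ is optimal.
\end{proposition}

\section{Main Result and Its Analysis}

This section states our main result and the three steps that lead to it. All proofs are in Section~\ref{s:proofs}.

\subsection{The MDP and the Main Result}

There are two states, $\sB=0$ and $\sA=1$. Episodes begin at $\sB$. Let $\xi=1/(1+\sqrt m)$. Given $\kappa,\zeta,\eta\in(0,1)$ and a reward scale $R>0$, the MDP is as follows.
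\begin{center}
\begin{tabular}{cccl}
\hline
State & Action & Reward & Next state\\
\hline
$\sB$ & $1$ & $-\kappa R$ & $\dagger$\\
$\sB$ & $a\ge2$ & $0$ & $\sA$ with probability $\zeta$, otherwise $\dagger$\\
$\sA$ & $1$ & $(1-\gamma)R$ & $\dagger$ with probability $\eta$, otherwise $\sA$\\
$\sA$ & $a\ge2$ & $(\xi-\gamma)R$ & $\dagger$ with probability $\eta$, otherwise $\sA$\\
\hline
\end{tabular}
\end{center}
Let $\psi\ge0$ be the output of the last hidden layer at $\sA$, and let $q=W_L\psi$. Then
\[
Q_\theta(\sB,\cdot)=c,\qquad Q_\theta(\sA,\cdot)=c+q .
\]
So every network of the form \eqref{e:net} can represent every Q-function of this MDP. We assume that
\begin{equation}
\label{e:cond}
(L-1)(\sqrt m-1)>2 .
\end{equation}
Ten actions satisfy \eqref{e:cond} at every depth, and two actions satisfy it when $L\ge6$.

\begin{theorem}[\textbf{Main Result}]
\label{t:main}
Suppose \eqref{e:cond} holds, and let $\epsilon\in(0,1]$. For every $\gamma$ sufficiently close to $1$, there are $\kappa,\zeta,\eta\in(0,1)$ with the following properties.
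\begin{enumerate}
\item A policy that takes action $1$ at $\sB$ has return $-\kappa R$, the minimum over all policies. A policy that avoids action $1$ at $\sB$ has $|J(\pi)|\le\kappa R/100$.
\item For any hidden widths and any $H<\infty$, there is an $R_0$ such that the following holds. For all $R\ge R_0$, all $N,M,P\ge1$, and all $\omega>0$, there is an $\bar\alpha>0$ such that, whenever $\|\theta_0\|\le H$ and $\sum_n\alpha_n^2\le\bar\alpha$, with probability at least $1-\omega$:
\begin{center}
$(\theta_n)$ is bounded, and action $1$ is uniquely greedy at both states for all large $n$.
\end{center}
\end{enumerate}
If $L=2$, then $R_0$ and $\bar\alpha$ can be chosen independently of the width.
\end{theorem}

\begin{corollary}
\label{c:worse}
Fix the network, any distribution for $\theta_0$, and $\omega>0$. After relabeling the actions of this MDP, for large $R$ and small $\sum_n\alpha_n^2$, the greedy policy of DQN converges to a policy strictly worse than the initial one with probability at least $1-1/m-\omega$.
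\end{corollary}

\begin{remark}
The limit policy is not locally optimal, since every change of its action at $\sB$ improves it. The MDP does not depend on the buffer size, the batch size, or the target period. For $L=2$, the uniform initialization of Glorot and Bengio \cite{glorot} with $c_0=0$ has $\|\theta_0\|^2\le6(m+1)$ at every width. In that case, one MDP with one reward scale defeats all widths.
\end{remark}

Since Theorem~\ref{t:main} allows every initialization, it includes networks whose units are all inactive. The next result shows that the failure does not depend on such a loss of capacity.

\begin{proposition}
\label{p:alive}
Suppose $\theta_0$ satisfies one of the following conditions.
\begin{enumerate}
\item[(a)] The output layer $(W_L,c)$ is zero, and $\psi_0\ne0$.
\item[(b)] $L=2$, and the incoming weight of some hidden unit exceeds the norm of its outgoing weights.
\end{enumerate}
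Then $R_0$ and $\bar\alpha$ can be chosen, depending on $\theta_0$, so that the conclusion of Theorem~\ref{t:main} also includes $\liminf_n\|\psi_n\|>0$.
\end{proposition}

Condition (a) permits any hidden weights that give nonzero features. Under Glorot initialization, condition (b) holds with probability tending to one as the width grows.

\begin{remark}
Define the error vector at state $s$ by $g^s_n(a)=\sum_{s'}f_n(s,a,s')\delta_n(s,a,s')$. The update directions of $W_L$ and $c$ are $g^\sA\psi^T$ and $g^\sA+g^\sB$. If $\psi\ne0$, their means under a sampling law of full support both vanish only when $\cT Q=Q$. Thus, in the setting of Proposition~\ref{p:alive}, DQN stays in a region where every stationary point represents $Q^*$. Its policy still converges to the worst one. By Proposition~\ref{p:linear}, the limiting dynamics of a linear model with the same capacity cannot do this.
\end{remark}

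\subsection{Analysis of DQN on This MDP}
\label{s:steps}

We begin by changing units. Divide the rewards and $c$ by $R$, divide $\bW$ by $R^{1/L}$, and multiply the stepsizes by $R^{2-2/L}$. We keep the same symbols for the new quantities. By homogeneity, \eqref{e:dqn} becomes
\begin{align}
\bW_{n+1}&=\bW_n+\alpha_n\nabla_{\bW}\langle g_n,q\rangle, &g_n&:=g_n^\sA,\label{e:W}\\
c_{n+1}&=c_n+\nu\alpha_n(g_n^\sA+g_n^\sB), &\nu&:=R^{2/L-2},\label{e:c}
\end{align}
on the MDP with reward scale $1$. The vector $g_n$ is held fixed in the gradient. In these units, a large $R$ means that $\theta_0$ and $\nu$ are small. We use them from now on, unless we say otherwise.

\subsubsection{Analysis Step 1 (reducing the network)}

Define $u\in\bR^m$ by
\[
q=\Theta(u):=\|u\|^{L-1}u .
\]
The map $\Theta$ is a homeomorphism of $\bR^m$, and a diffeomorphism away from the origin.

\begin{lemma}
\label{l:align}
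Fix the widths and $\Lambda\ge1$. Let $(\bW_n)$ follow \eqref{e:W} with arbitrary vectors $g_n$. Suppose $\|g_n\|\le\Lambda$ for $n<n^*$ and $\|\bW_n\|\le\Lambda$ for $n\le n^*$, where $n^*\le\infty$. Then:
\begin{enumerate}
\item[(a)] For $n\le n^*$, every layer has norm $\|u_n\|+o(1)$, and $\|\psi_n\|=\|u_n\|^{L-1}+o(1)$.
\item[(b)] If $n<n^*$ and $\|u_n\|\ge1/\Lambda$, then $u_{n+1}=u_n+\alpha_n\big[\|u_n\|^{L-1}g_n+o(1)\big]$.
\end{enumerate}
The $o(1)$ terms tend to zero with $\|\bW_0\|+\sum_n\alpha_n^2$, uniformly in $n$, $n^*$, and $(g_n)$. If $L=2$, they do so uniformly in the width as well.
\end{lemma}

\subsubsection{Analysis Step 2 (the limiting dynamics)}

Let $\be=\epsilon/m$ and $p=1-\epsilon+\be$. Suppose action $1$ is greedy at $\sA$, and neglect $c$ and $\eta$. The mean error vector per visit to $\sA$ is then $G(u)$, where, with $q=\Theta(u)$,
\[
G_1(u)=p(1-\gamma)\big(1-q(1)\big),\qquad G_a(u)=\be\big(\xi-\gamma+\gamma q(1)-q(a)\big)\quad(a\ge2).
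\]
This leads to the ordinary differential equation (ODE)
\begin{equation}
\label{e:ode}
\dot u=\|u\|^{L-1}G(u).
\end{equation}

\begin{lemma}
\label{l:ode}
Suppose \eqref{e:cond} holds and $\gamma$ is sufficiently close to $1$. For all sufficiently small $\sigma,\mu>0$, there is a compact set $K$ with the following properties, in which $a$ ranges over $2,\dots,m$.
\begin{enumerate}
\item[(a)] $K$ contains every $u$ with $\|u\|\le\sigma$, $u(1)\ge\mu$, and $u(a)\le0$. Every $u\in K$ has $\|u\|_\infty\le2$, $u(1)\ge\mu$, and $u(1)-u(a)\ge\mu$.
\item[(b)] A solution of \eqref{e:ode} that starts in $K$ lies in the interior of $K$ at all positive times.
\item[(c)] There are $b,C>0$ such that every such solution satisfies, for all $T\ge0$,
\[
\int_0^TG_1(u_t)\,dt\ge2bT-C,\qquad\int_0^TG_a(u_t)\,dt\le C .
\]
\end{enumerate}
\end{lemma}

Part (c) is the source of the failure. The solution is bounded, yet the error of action $1$ has a positive time average.

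\subsubsection{Analysis Step 3 (averaging the replayed samples)}

For an interval $I$ of steps, let $T_s(I)=\sum_{n\in I}\alpha_n\ind[s_n=s]$. Put $\lambda=\eta/\zeta$ and $\varsigma=\sum_n\alpha_n^2$.

\begin{lemma}
\label{l:replay}
There is an event $E$ of probability $1-O(\sqrt\varsigma)$ on which, for all finite intervals $I$ and all $(s,a,s')$,
\begin{gather}
\Big|\sum_{n\in I}\alpha_n\big(f_n(s,a,s')-\ind[s_n=s]\pi_n(a|s)\bP(s'|s,a)\big)\Big|\le\Delta,\label{e:freq}\\
\lambda T_\sA(I)-\Delta\le T_\sB(I)\le(2\lambda/\epsilon)T_\sA(I)+\Delta.\label{e:clock}
\end{gather}
Here $\Delta=O(\varsigma^{1/4}+N\sqrt\varsigma)$, and the implied constants depend only on $m$, $\epsilon$, and $\zeta$.
\end{lemma}

\section{Proofs}
\label{s:proofs}

We prove the main results first, then the two propositions, and finally the three lemmas.

\subsection{Proof of the Main Results (Theorem~\ref{t:main} and Corollary~\ref{c:worse})}

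\begin{proof}[Proof of Theorem~\ref{t:main}]
\textbf{Choice of the MDP.} We fix the constants in the following order. None depends on the widths.
\begin{enumerate}
\item Take $\gamma$ as in Lemma~\ref{l:ode}, with $\gamma-\xi\ge1-\gamma$. Take $\sigma$ and $\mu$ as in that lemma, with
\[
\sigma^L\le\frac{1-\gamma}{16},\qquad 2\mu\le\Big(\frac\sigma4\Big)^{L-1}\frac{\be(1-\gamma)}2\cdot\frac{\sigma}{10}.
\]
This gives $K$, $b$, and $C$. Decrease $b$ so that $b\le\be(1-\gamma)/4$.
\item Put $\vartheta=\epsilon\be/72$, and take $T\ge1$ with $\vartheta bT\ge C+1$.
\item Take $\chi>0$ with $\chi\le(1-\gamma)/16$ and $2\chi<(\mu/2)^L$. Phase 3 below places one more upper bound on $\chi$, which involves only $K$, $\mu$, $T$, and the ODE.
\item Put $C_0=2(2\sqrt m+2)^L+3$. For $\lambda>0$, define
\[
w_-=\be\lambda/2,\qquad w_+=3\lambda/\epsilon,\qquad\kappa=b/(6w_+).
\]
Then $w_-\kappa=2\vartheta b$. Take $\lambda$ so large that $\kappa\le\chi/4$ and $w_-\chi/4\ge C_0+1$.
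\item Take $\zeta>0$ with $\zeta C_0\le\kappa$, $\zeta\le\kappa(1-\gamma)/100$, and $\eta:=\lambda\zeta\le\chi$.
\end{enumerate}
A policy that avoids action $1$ at $\sB$ has a return of absolute value at most $\zeta/(1-\gamma)\le\kappa/100$. Action $1$ gives $-\kappa$. This proves the first claim.

\medskip\noindent
\textbf{Conventions.} We work on the event $E$ of Lemma~\ref{l:replay}. We write $o(1)$ for a quantity that can be made arbitrarily small, uniformly in $n$, by taking $R$ large and then $\bar\alpha$ small. In particular, $\|\theta_0\|$, $\nu$, $P\alpha_0$, and $\Delta$ are $o(1)$.

Let $n^*$ be the first step at which $\|c_n\|_\infty>\chi$ or some layer has norm above $2\sqrt m+1$. We argue up to $n^*$, and will find that $n^*=\infty$. Before $n^*$, all Q-values and TD errors are at most $C_0$ in absolute value, and each step changes $\theta$ by $O(\alpha_n)$. So Lemma~\ref{l:align} applies, and the target network is within $o(1)$ of $Q_n$.

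Let $I$ be an interval with $T_\sA(I)\le T+1$. By \eqref{e:clock}, $\sum_{n\in I}\alpha_n$ is bounded by a constant. Hence $c$ moves by $o(1)$ on $I$, and $Q_n$ has bounded total variation there. If $F_n$ is bounded and changes by $O(\alpha_n)$ per step, summation by parts and \eqref{e:freq} give
\begin{equation}
\label{e:avg}
\sum_{n\in I}\alpha_nF_ng_n^s(a)=\sum_{n\in I}\alpha_nF_n\ind[s_n=s]\,\pi_n(a|s)\,(\cT Q_n-Q_n)(s,a)+o(1).
\end{equation}

Let $n_0\le\infty$ be the first step with $\|u_n\|\ge\sigma/2$. Let $n_1$ be the first later step at which $T_\sA$ has advanced by $\sigma/10$ since $n_0$. Cut $[0,n_0)$ and $[n_1,\infty)$ into consecutive \emph{blocks}, ending a block as soon as its $T_\sA$ reaches $T$. Each block is finite, by \eqref{e:clock} and $\sum_n\alpha_n=\infty$. At most two shorter intervals are left over: one ending at $n_0$, and $[n_0,n_1)$. For a block $I$, put $\Gamma=T^{-1}\sum_{n\in I}\alpha_ng_n$. We claim that every block satisfies
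\begin{equation}
\label{e:Gamma}
\Gamma(1)\ge b,\qquad\Gamma(a)\le\vartheta b\quad(a\ge2).
\end{equation}

\medskip\noindent
\textbf{Phase 1: small weights.} Whenever $\|u_n\|\le\sigma$, we have $\|Q_n(\sA,\cdot)\|_\infty\le(1-\gamma)/8$. Every TD error at $\sA$ is then within $(1-\gamma)/2$ of its reward. Thus
\begin{equation}
\label{e:sign}
\tfrac{1-\gamma}2\le\delta_n(\sA,1,s')\le2,\qquad-2\le\delta_n(\sA,a,s')\le-\tfrac{1-\gamma}2\quad(a\ge2).
\end{equation}
Since $\pi_n\ge\be$, \eqref{e:freq} and \eqref{e:sign} give \eqref{e:Gamma} for the blocks before $n_0$.

The increment of $W_L$ is $\alpha_ng_n\psi_n^T$, with $\psi_n\ge0$. So, up to $n_0$, the entries in the first row of $W_L$ never decrease, and the other entries never increase. All of them start at $o(1)$. Therefore
\begin{equation}
\label{e:cone}
q_n(1)\ge-o(1),\qquad q_n(a)\le o(1)\quad(a\ge2),\qquad\text{for }n\le n_0 .
\end{equation}

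\medskip\noindent
\textbf{Phase 2: entry into $K$.} Suppose $n_0<\infty$. Then $\|u_{n_0}\|=\sigma/2+o(1)$, and $u_{n_0}$ satisfies the inequalities in \eqref{e:cone}. As long as $\sigma/4\le\|u_n\|\le\sigma$, Lemma~\ref{l:align}(b), \eqref{e:freq}, and \eqref{e:sign} show that $u$ travels at most $\sigma/5+o(1)$ during $[n_0,n_1]$. So its norm stays in this range. By the same three facts and the choice of $\mu$, the coordinate $u(1)$ gains at least $2\mu-o(1)$, and every other coordinate loses at least that much. Lemma~\ref{l:ode}(a) now gives $u_{n_1}\in K$.

\medskip\noindent
\textbf{Phase 3: oscillation.} Consider a block that starts at a step $j$ with $u_j\in K$. While $u_n$ is within $\mu/4$ of $K$, we have $q_n(1)-q_n(a)\ge(\mu/2)^L>2\chi$ for $a\ge2$. Action $1$ is then uniquely greedy at $\sA$. Since $\|c_n\|_\infty$ and $\eta$ are at most $\chi$,
\[
\pi_n(a|\sA)(\cT Q_n-Q_n)(\sA,a)=G_a(u_n)+O(\chi)\qquad\text{for all }a.
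\]
Apply Lemma~\ref{l:align}(b), and \eqref{e:avg} with $F_n=\|u_n\|^{L-1}$ and with $F_n=1$. Until the block ends or $u$ leaves this neighborhood,
\begin{align*}
u_k-u_j&=\sum_{j\le n<k}\alpha_n\ind[s_n=\sA]\,\|u_n\|^{L-1}G(u_n)+O(\chi)+o(1),\\
\sum_{j\le n<k}\alpha_ng_n&=\sum_{j\le n<k}\alpha_n\ind[s_n=\sA]\,G(u_n)+O(\chi)+o(1).
\end{align*}
The constants in $O(\chi)$ depend only on $L$, $m$, and $T$. They do not depend on $\lambda$, because these errors accrue only on visits to $\sA$.

The first line is a perturbed Euler scheme for \eqref{e:ode}, whose vector field is locally Lipschitz. By Gronwall's inequality, $u_k$ stays within $O(\chi)+o(1)$ of the solution from $u_j$ at time $T_\sA([j,k))$. By Lemma~\ref{l:ode}(b), this solution stays in $K$, and the time-$T$ image of $K$ is a compact subset of the interior of $K$. Hence, for small enough $\chi$, the iterates stay within $\mu/4$ of $K$ and the block ends in $K$. Also, each coordinate of $T\Gamma$ is within $1$ of that of $\int_0^TG(u_t)\,dt$. Lemma~\ref{l:ode}(c) and the choice of $T$ give \eqref{e:Gamma}. By induction, all of this holds on every block after $n_1$.

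\medskip\noindent
\textbf{The output bias.} Let $c$ be the bias at the start of a block $I$. By \eqref{e:c} and \eqref{e:avg}, the change in $c(a)$ over the block is
\begin{equation}
\label{e:dc}
\nu T\big[\Gamma(a)+w_a\big(\tilde r_a-c(a)\big)+o(1)\big],\qquad w_a:=\frac1T\sum_{n\in I}\alpha_n\ind[s_n=\sB]\pi_n(a|\sB).
\end{equation}
Here $\tilde r_1=-\kappa$, and $|\tilde r_a|\le\zeta C_0\le\kappa$ for $a\ge2$. By \eqref{e:clock}, $w_-\le w_a\le w_+$.

If $|c(a)|\ge\chi/2$, the middle term in \eqref{e:dc} has the sign of $-c(a)$ and size at least $w_-\chi/4\ge C_0+1$. Since $|\Gamma(a)|\le C_0+o(1)$, the block decreases $|c(a)|$. The bias moves by $o(1)$ within each block and within each of the two leftover intervals. So $\|c_n\|_\infty\le\chi/2+o(1)$ for $n\le n^*$. The three phases also give $\|u_n\|\le2\sqrt m+1/2$. By Lemma~\ref{l:align}(a), no layer reaches norm $2\sqrt m+1$. Thus $n^*=\infty$, and $(\theta_n)$ is bounded.

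Now use \eqref{e:Gamma}. If $c(1)\le4\kappa$, the bracket in \eqref{e:dc} for action $1$ is at least
\[
b-5\kappa w_+-o(1)=b/6-o(1).
\]
If $a\ge2$ and $c(a)\ge2\kappa$, the bracket for action $a$ is at most
\[
\vartheta b-w_-\kappa+o(1)=-\vartheta b+o(1).
\]
There are infinitely many blocks. So, for all large $n$,
\[
c_n(1)\ge4\kappa-o(1),\qquad c_n(a)\le2\kappa+o(1)\quad(a\ge2).
\]
Hence action $1$ is eventually uniquely greedy at $\sB$. The same holds at $\sA$: by Phase 3 if $n_0<\infty$, and by \eqref{e:cone} and the last display otherwise. The event $E$ has probability at least $1-\omega$ for small $\bar\alpha$. Finally, the widths entered only through Lemma~\ref{l:align}, which gives the claim for $L=2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:worse}]
Some action is the initial greedy action at $\sB$ with probability at most $1/m$. Label it $1$. Choose $H$ so that $\|\theta_0\|>H$ has probability at most $\omega/2$, and apply Theorem~\ref{t:main} with $\omega/2$.
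\end{proof}

\subsection{Proofs of the Results on Capacity (Propositions~\ref{p:linear} and~\ref{p:alive})}

\begin{proof}[Proof of Proposition~\ref{p:linear}]
Let $\bar Q$ be a limit point of the time averages of $\Phi\theta$. Since $\theta$ is bounded, averaging \eqref{e:linear} gives $\Phi^TD_\pi(r+\gamma P_\pi\bar Q-\bar Q)=0$. The matrix $\Phi^TD_\pi$ is injective, so $\bar Q=r+\gamma P_\pi\bar Q$. The Q-functions for which $\pi$ is greedy form a closed convex set, which therefore contains $\bar Q$. Thus $\bar Q=\cT\bar Q=Q^*$, and $\pi$ is optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:alive}]
If $n_0<\infty$, the claim follows from Phase 3 and Lemma~\ref{l:align}(a). So suppose $n_0=\infty$ on $E$. The first row of $W_L$ is bounded and has nonnegative increments $\alpha_ng_n(1)\psi_n^T$. By \eqref{e:Gamma}, $\sum_n\alpha_ng_n(1)=\infty$. Hence
\begin{equation}
\label{e:dead}
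\liminf_n\|\psi_n\|=0 .
\end{equation}
We will use the following consequence of \eqref{e:cons} below. For each hidden unit, the squared norm of its incoming weights minus that of its outgoing weights changes by $O(\varsigma)$ over the whole run.

In case (b), fix $R$ and take $\bar\alpha$ small. The incoming weight of the given unit then stays bounded away from zero, and the steps are too small to change its sign. This contradicts \eqref{e:dead}.

In case (a), the entries of $W_L$ move monotonically away from zero. So $\|W_L\|$ increases to a limit $\varrho\le1$. For small $\bar\alpha$, every layer has squared norm at most $\varrho^2+2\|\bW_0\|^2$. The sequence $\bW_n/\varrho$ follows \eqref{e:W} with stepsizes $\varrho^{L-2}\alpha_n$. If $\varrho/\|\bW_0\|$ exceeded a suitable constant, independent of $R$, then Lemma~\ref{l:align}(a) applied to this sequence would contradict \eqref{e:dead}. Hence, \emph{in the original units}, the weights are bounded by a constant independent of $R$.

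It remains to exclude a sequence of such runs in which $R\to\infty$ and $\bar\alpha\to0$ as fast as we please. Use the original units for $\bW$, $q$, $c$, and $\alpha_n$, keep $g_n^s$ divided by $R$, and measure time by $t=R\sum_n\alpha_n$. On bounded time intervals, $Q_n/R\to0$. So the normalized TD errors tend to the rewards of the MDP with scale $1$. The interpolated paths of $(\bW,c)$ are uniformly Lipschitz. Along a subsequence, they converge locally uniformly, and $\ind[s_n=\sA]$ converges weak-$*$ to a function $d(t)$. By \eqref{e:clock}, $1-d\le w_+d$ almost everywhere, so $d$ is bounded away from zero. In the limit, \eqref{e:freq} gives
\[
\dot c(1)\ge d\,[\be(1-\gamma)-w_+\kappa]>0,\qquad\dot c(a)<0\quad(a\ge2).
\]
Also $q(1)\ge0\ge q(a)$. Thus action $1$ is uniquely greedy at $\sA$ for $t>0$, and $g_n$ converges weak-$*$ to $d(t)G^0$, where $G^0=G(0)\ne0$.

For an activation pattern $D$, let $J_D(\bW)$ be the Jacobian of $q$ with the gates held at $D$. Split $g_n$ according to the pattern at step $n$, and pass to weak-$*$ limits $g_D$. Then
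\[
\dot\bW=\sum_DJ_D(\bW)^Tg_D,\qquad\sum_Dg_D=d\,G^0 .
\]
For almost every $t$, only patterns that agree with the signs of the nonzero pre-activations contribute. A Lipschitz function has derivative zero almost everywhere on its zero set. Applying this to the pre-activations shows that $\dot q=J_D(\bW)\dot\bW$ for \emph{each} contributing $D$, at almost every $t$. Therefore
\[
d\,\langle G^0,\dot q\rangle=\|\dot\bW\|^2\ge\|\dot W_L\|^2=d^2\|G^0\|^2\|\psi\|^2 .
\]
Since $q$ starts at zero and $\psi$ does not, $\langle G^0,q\rangle$ is nondecreasing and is positive for $t>0$. The derivative of $\|W_L\|^2$ is $2d\langle G^0,q\rangle$, so $W_L$ is unbounded. This is a contradiction.
\end{proof}

\subsection{Proofs of the Technical Results (Lemmas~\ref{l:align}, \ref{l:ode}, and~\ref{l:replay})}

\begin{proof}[Proof of Lemma~\ref{l:align}]
We suppress the step index. Let $h_0=1$, $z_\ell=W_\ell h_{\ell-1}$, and $h_\ell=\relu(z_\ell)$, so that $\psi=h_{L-1}$ and $q=z_L$. A hidden unit is \emph{active} if its pre-activation is positive. Let $D_\ell$ be the diagonal indicator matrix of the active units in layer $\ell$. The increment of $W_\ell$ is $\alpha\beta_\ell h_{\ell-1}^T$, where
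\[
\beta_L=g,\qquad\beta_\ell=D_\ell\tilde\beta_\ell,\qquad\tilde\beta_\ell=W_{\ell+1}^T\beta_{\ell+1}.
\]
In particular, the incoming weights of an inactive unit do not move.

Let $S_\ell=W_\ell W_\ell^T-W_{\ell+1}^TW_{\ell+1}$. Its increment is
\begin{equation}
\label{e:cons}
\alpha\big(\beta_\ell z_\ell^T+z_\ell\beta_\ell^T-\tilde\beta_\ell h_\ell^T-h_\ell\tilde\beta_\ell^T\big)+O(\alpha^2).
\end{equation}
The $(i,j)$ entry of the bracket vanishes if units $i$ and $j$ are both active or both inactive. So the diagonal of $S_\ell$ changes by $O(\varsigma)$ in total, and is always $o(1)$. The other entries are not conserved. We control them one layer at a time.

\medskip\noindent
\textbf{Alignment.} Put $\rho=\|W_1\|$. We prove by induction on $\ell=1,\dots,L$ that, at every step, there is a unit vector $e_{\ell-1}\ge0$ with
\begin{equation}
\label{e:ind}
h_{\ell-1}=\rho^{\ell-1}e_{\ell-1}+o(1),\qquad W_\ell^TW_\ell=\rho^2e_{\ell-1}e_{\ell-1}^T+o(1).
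\end{equation}
For $\ell=1$, take $e_0=1$. Suppose \eqref{e:ind} holds for $\ell$ at all steps, and let $v=W_\ell e_{\ell-1}$. Then
\begin{equation}
\label{e:rank}
W_\ell=ve_{\ell-1}^T+o(1),\qquad\|v\|=\rho+o(1),\qquad z_\ell=\rho^{\ell-1}v+o(1).
\end{equation}
Let $\ell<L$. Since $|v(j)|\le\rho+o(1)$, we have
\begin{equation}
\label{e:key}
|v(j)|^\ell\le\rho^{\ell-1}|v(j)|+o(1)=|z_\ell(j)|+o(1).
\end{equation}
So a unit whose pre-activation is $o(1)$ has incoming weights of size $o(1)$.

We claim that \emph{every inactive unit of layer $\ell$ has incoming and outgoing weights of size $o(1)$}. If the unit has never been active, it still has its initial incoming weights. Otherwise, consider the last step at which it was active. Its pre-activation then was $O(\alpha_0)$, because it became nonpositive in one step. By \eqref{e:key}, its incoming weights were $o(1)$. They moved by $O(\alpha_0)$ in that step and have not moved since. The claim for the outgoing weights follows from the diagonal of $S_\ell$.

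Consequently, $S_\ell(i,j)=o(1)$ at any step at which $i$ or $j$ is inactive. If both are active, go back to the last step at which one was inactive, or to step $0$ if there is none. The entry was $o(1)$ then. By \eqref{e:cons}, it has since changed by $O(\alpha_0+\varsigma)$. Hence $S_\ell=o(1)$ at all steps, however many switches have occurred.

Next, the negative coordinates of $v$ are $o(1)$. For inactive units, this is the claim above. For an active unit with $v(j)<0$, \eqref{e:rank} forces $z_\ell(j)=o(1)$, and \eqref{e:key} applies. So $v=\rho e_\ell+o(1)$ for a unit vector $e_\ell\ge0$. It follows that $h_\ell=\rho^\ell e_\ell+o(1)$ and
\[
W_{\ell+1}^TW_{\ell+1}=W_\ell W_\ell^T-S_\ell=\rho^2e_\ell e_\ell^T+o(1).
\]
This completes the induction. For $\ell=L$, \eqref{e:rank} gives $q=\Theta(v)+o(1)$, and so $v=u+o(1)$. We have shown that
\begin{equation}
\label{e:aligned}
W_\ell=\rho e_\ell e_{\ell-1}^T+o(1)\quad(\ell<L),\qquad W_L=ue_{L-1}^T+o(1),\qquad\rho=\|u\|+o(1).
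\end{equation}
Together with \eqref{e:ind}, this proves (a).

\medskip\noindent
\textbf{One step.} Inactive units have small outgoing weights, so $D_\ell W_{\ell+1}^T=W_{\ell+1}^T+o(1)$. Therefore $\beta_\ell=\Pi_\ell^Tg+o(1)$, where $\Pi_\ell=W_L\cdots W_{\ell+1}$ and $\Pi_L=I$. The increments of $h_\ell(j)$ and $z_\ell(j)$ are both $O(\alpha)$. They are equal unless unit $j$ is inactive before or after the step, and in that case its outgoing weights are $o(1)$. Propagating the increments through the layers gives
\[
q_{n+1}-q_n=\alpha\Big[\sum_{\ell=1}^L\|h_{\ell-1}\|^2\Pi_\ell\Pi_\ell^Tg+o(1)\Big].
\]
By \eqref{e:aligned}, $\Pi_\ell=\rho^{L-1-\ell}ue_\ell^T+o(1)$ for $\ell<L$. So the bracket equals
\[
\|u\|^{2L-2}g+(L-1)\|u\|^{2L-4}uu^Tg+o(1)=\Theta'(u)\,\|u\|^{L-1}g+o(1).
\]
A Taylor expansion of $\Theta^{-1}$, away from the origin, proves (b).

\medskip\noindent
\textbf{The case $L=2$.} The width mattered only when we added up estimates for individual units. We now make these estimates in aggregate. An inactive unit stays inactive. The units that become inactive at step $n$ are left with incoming weights of total squared norm $O(\alpha_n^2)$. The $O(\alpha^2)$ term in \eqref{e:cons} is $\alpha^2(\beta_1\beta_1^T-\|g\|^2h_1h_1^T)$, which has trace norm $O(\alpha^2)$. Hence all the weights of the inactive units have total squared norm $O(\|\bW_0\|^2+\varsigma)$. The block of $S_1$ on the active units satisfies the same bound in trace norm. These bounds do not involve the width, and the argument above goes through with them.
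\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ode}]
\textbf{The equilibrium repels.} For $a,a'\ge2$,
\begin{equation}
\label{e:sym}
\frac{d}{dt}\big(u(a)-u(a')\big)=-\be\|u\|^{2L-2}\big(u(a)-u(a')\big).
\end{equation}
So the plane of points $u=(y,x,\dots,x)$ is invariant. It contains $u^*=\Theta^{-1}(1,\xi,\dots,\xi)$, the only zero of $G$. In the coordinates $(y,x)$, the Jacobian of \eqref{e:ode} at $u^*$ is a positive multiple of
\[
\begin{pmatrix}-p(1-\gamma)&0\\ \gamma\be&-\be\end{pmatrix}
\left[I+\frac{L-1}{1+(m-1)\xi^2}\begin{pmatrix}1&(m-1)\xi\\ \xi&(m-1)\xi^2\end{pmatrix}\right].
\]
This matrix has determinant $p(1-\gamma)\be L>0$. As $\gamma\to1$, its trace tends to
\[
\be\left[\frac{(L-1)(m-1)\xi(1-\xi)}{1+(m-1)\xi^2}-1\right]=\be\left[\frac{(L-1)(\sqrt m-1)}2-1\right]>0 .
\]
So, for $\gamma$ near $1$, both eigenvalues have positive real parts. By Lyapunov's theorem, there is a positive definite quadratic form $\cV$ in the first two coordinates of $u-u^*$ with $\dot\cV>0$ on a punctured neighborhood of $u^*$ in the plane. Choose $v_0\in(0,\cV(0))$ so that the ellipse $\cV=v_0$ lies in this neighborhood. By continuity, for small $\sigma$, we have $\dot\cV>0$ at all $u\in\bR^m$ with $\cV(u)=v_0$ and $\max_{a,a'\ge2}|u(a)-u(a')|\le\sigma$. For small $\sigma$, we also have $\cV(u)>v_0$ whenever $\|u\|\le\sigma$.

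\medskip\noindent
\textbf{The trapping region.} Define $K$ by the following inequalities, for all $a,a'\ge2$:
\[
\mu\le u(1)\le2,\qquad-2\le u(a)\le u(1)-\mu,\qquad u(a)-u(a')\le\sigma,\qquad\cV(u)\ge v_0 .
\]
Part (a) is immediate. For (b), it suffices to check that the vector field points strictly inward wherever one of these inequalities is tight. On $K$, we have $\mu\le\|u\|\le\bar\rho:=2\sqrt m$ and $q(1)>0$.
\begin{itemize}
\item If $u(1)=2$, then $q(1)>1$, so $G_1<0$.
\item If $u(1)=\mu$, then $q(1)\le\bar\rho^{L-1}\mu<1$ for small $\mu$, so $G_1>0$.
\item If $u(a)=-2$, then $q(a)\le-2$, so $G_a>0$.
\item If $u(1)-u(a)=\mu$, then
$G_1-G_a\ge\be\big(\gamma-\xi-\bar\rho^{L-1}\mu\big)-(1-\gamma)\bar\rho^{L}$.
This is positive for $\gamma$ near $1$ and small $\mu$.
\item The last two inequalities are handled by \eqref{e:sym} and by the choice of $v_0$ and $\sigma$.
\end{itemize}

\noindent
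\textbf{The average error of action $1$.} The derivative of $u(1)^2/2$ is $q(1)G_1$. Hence
\begin{equation}
\label{e:bias}
G_1=\frac{d}{dt}\frac{u(1)^2}2+p(1-\gamma)\big(1-q(1)\big)^2 .
\end{equation}
The first term has a bounded integral. So it is enough to bound $\int_0^1(1-q_t(1))^2dt$ away from zero for solutions starting in $K$. If this were impossible, compactness would give such a solution with $q(1)\equiv1$ on $[0,1]$. Then $G_1\equiv0$, so $u(1)$ is constant, and hence so is $\|u\|$. The other coordinates then satisfy $q_t(a)=\xi+k_ae^{-\tau t}$, with $\tau=\be\|u\|^{2L-2}>0$. Since $\|q_t\|^2$ is constant, its coefficient $\sum_ak_a^2$ of $e^{-2\tau t}$ must vanish. Thus $u\equiv u^*$, which is not in $K$.

\medskip\noindent
\textbf{The average error of the other actions.} For $y\ge0$, let
\[
\rho(y,x)=\sqrt{y^2+(m-1)x^2},\qquad\tilde G(y,x)=\be\big[\rho(y,x)^{L-1}(\gamma y-x)-(\gamma-\xi)\big].
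\]
Thus $\tilde G$ is $G_a$ on the invariant plane. As a function of $y$, it is negative while $\gamma y\le x$, and it increases strictly to infinity after that. Let $Y(x)$ be its zero, or $0$ if it is positive for all $y\ge0$. The function $Y$ is continuous, and $Y(0)>0$. So $\varphi(x)=\rho(Y(x),x)^{1-L}$ is continuous. Moreover,
\begin{equation}
\label{e:same}
\big(\varphi(x)\rho(y,x)^{L-1}-1\big)\,\tilde G(y,x)\ge0,
\end{equation}
because both factors are nonnegative for $y\ge Y(x)$ and nonpositive for $y<Y(x)$.

Let $F'=\varphi$. Along a solution in $K$,
\[
\frac{d}{dt}F(u(a))-G_a=\big(\varphi(u(a))\|u\|^{L-1}-1\big)G_a .
\]
By \eqref{e:sym} and $\|u\|\ge\mu$, the difference between $\|u\|$ and $\rho(u(1),u(a))$ decays exponentially, uniformly over starting points in $K$. By \eqref{e:same}, the negative part of the right side therefore has a uniformly bounded integral. Since $F$ is bounded on $[-2,2]$, this proves the second half of (c).
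\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:replay}]
Fix $(s,a,s')$. Let $x_n$ indicate that the transition observed at step $n$ is $(s,a,s')$, and let $\bar x_n$ be the average of these indicators over the buffer. Each of the sequences
\begin{gather*}
f_n(s,a,s')-\bar x_n,\qquad x_n-\ind[s_n=s]\pi_n(a|s)\bP(s'|s,a),\\
\ind[s_{n+1}=\sA]-(1-\eta)\ind[s_n=\sA]-\zeta\big(1-\pi_n(1|\sB)\big)\ind[s_n=\sB]
\end{gather*}
is a martingale difference sequence bounded by $1$, for a suitable filtration. Let $E$ be the event that all their $\alpha_n$-weighted partial sums, for all $(s,a,s')$, stay within $\varsigma^{1/4}$ of zero. By Doob's inequality, $E$ has probability $1-O(\sqrt\varsigma)$.

The delay caused by replay telescopes, as in \cite{gt}. Indeed,
\[
\alpha_n(x_{n-j}-x_n)=(\alpha_{n-j}x_{n-j}-\alpha_nx_n)+(\alpha_n-\alpha_{n-j})x_{n-j}.
\]
Since the stepsizes are nonincreasing, the sum of these terms over any interval with $n\ge j$ is at most $2j\alpha_0$ in absolute value. Average over $j<N$, and bound the first $N$ steps separately. This gives $|\sum_{n\in I}\alpha_n(\bar x_n-x_n)|\le3N\alpha_0$. As $\alpha_0\le\sqrt\varsigma$, \eqref{e:freq} follows.

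In the same way, $\sum_{n\in I}\alpha_n(\ind[s_{n+1}=\sA]-\ind[s_n=\sA])=O(\alpha_0)$. So, on $E$,
\[
\zeta\sum_{n\in I}\alpha_n\big(1-\pi_n(1|\sB)\big)\ind[s_n=\sB]=\eta T_\sA(I)+O(\varsigma^{1/4}+\alpha_0).
\]
Since $\epsilon/2\le1-\pi_n(1|\sB)\le1$, this gives \eqref{e:clock}.
\end{proof}

\section{An Illustration}

The following picture is informal and is not used in the proofs. Take one hidden layer and ten actions, so that $\xi=1/4$, and let $\gamma$ be very close to $1$. The true values at $\sA$ are about $1$ for action $1$ and $1/4$ for the other nine.

The nine smaller values chase the target $q(1)-3/4$. Raising them enlarges the hidden activations, which raises $q(1)$ and hence their own target. When they sit at this target, it moves faster than they do exactly when
\[
9\big(q(1)-\tfrac34\big)\big(\tfrac32-q(1)\big)>q(1)^2,\qquad\text{that is,}\qquad0.9<q(1)<1.125 .
\]
The true value lies inside this interval. So $q(1)$ creeps up to $0.9$, jumps past its true value, sinks back to $1.125$, and drops again. Action $1$ is greedy at $\sA$ throughout, and it is the correct action there. By \eqref{e:bias}, its mean TD error is proportional to the mean \emph{square} of its estimation error. The output bias $c(1)$ can stop rising only when this is offset by a negative mean TD error at $\sB$. That requires action $1$ to be overvalued at $\sB$ permanently.

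\section{Discussion and Future Directions}

A DQN run can have bounded weights, a fully expressive network, unlimited data on every state and action, and a policy that has stopped changing. It can still return a policy with the lowest possible return. Gopalan and Thoppe \cite{gt} proposed designing algorithms by examining the attractors of their limiting dynamics. Our result shows that, for neural networks, this examination must include attractors that are not equilibria, even when only convergent policies are of interest.

The theorem has limits. ``Worst'' refers to the return from the start state; at $\sA$, the limit policy acts optimally. The discount factor is close to $1$, the cost $\kappa$ is small compared with the rewards at $\sA$, and our constants are not explicit. The rewards must be large compared with the initial weights, so the result does not conflict with guarantees for networks that stay near their initialization. For $L\ge3$, our reward scale may grow with the widths. The proof also uses plain stochastic gradient steps, and the fact that the start state activates no hidden unit. Whether the same trap survives hidden biases, normalization layers, error clipping, or adaptive stepsizes remains open.

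\begin{thebibliography}{99}
\small

\bibitem{mnih} V. Mnih et al., ``Human-level control through deep reinforcement learning,'' \emph{Nature}, vol.~518, pp.~529--533, 2015.

\bibitem{gt} A. Gopalan and G. Thoppe, ``Does DQN learn?'' arXiv:2205.13617, 2022.

\bibitem{young} K. Young and R. S. Sutton, ``Understanding the pathologies of approximate policy evaluation when combined with greedification in reinforcement learning,'' arXiv:2010.15268, 2020.

\bibitem{meyn} S. Meyn, ``Stability of Q-learning through design and optimism,'' arXiv:2307.02632, 2023.

\bibitem{liu} X. Liu, Z. Xie, and S. Zhang, ``Linear Q-learning does not diverge in $L^2$: Convergence rates to a bounded set,'' arXiv:2501.19254, 2025.

\bibitem{lim} H.-D. Lim and D. Lee, ``Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration,'' arXiv:2504.10865, 2025.

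\bibitem{mehta} P. Mehta and S. Meyn, ``Optimistic training and convergence of Q-learning -- extended version,'' arXiv:2602.06146, 2026.

\bibitem{baird} L. Baird, ``Residual algorithms: Reinforcement learning with function approximation,'' in \emph{ICML}, 1995.

\bibitem{tvr} J. N. Tsitsiklis and B. Van Roy, ``An analysis of temporal-difference learning with function approximation,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, pp.~674--690, 1997.

\bibitem{bb} D. Brandfonbrener and J. Bruna, ``Geometric insights into the convergence of nonlinear TD learning,'' in \emph{ICLR}, 2020.

\bibitem{cai} Q. Cai, Z. Yang, J. D. Lee, and Z. Wang, ``Neural temporal-difference learning converges to global optima,'' in \emph{NeurIPS}, 2019.

\bibitem{xu} P. Xu and Q. Gu, ``A finite-time analysis of Q-learning with neural network function approximation,'' in \emph{ICML}, 2020.

\bibitem{fan} J. Fan, Z. Wang, Y. Xie, and Z. Yang, ``A theoretical analysis of deep Q-learning,'' arXiv:1901.00137, 2019.

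\bibitem{zhang20} Y. Zhang, Q. Cai, Z. Yang, Y. Chen, and Z. Wang, ``Can temporal-difference and Q-learning learn representation? A mean-field theory,'' arXiv:2006.04761, 2020.

\bibitem{zhang23} S. Zhang et al., ``On the convergence and sample complexity analysis of deep Q-networks with $\epsilon$-greedy exploration,'' in \emph{NeurIPS}, 2023.

\bibitem{li} S. Li, D. Zhang, D. Zou, and W. Zhang, ``On the feature evolution of temporal difference learning,'' arXiv:2611.04158, 2026.

\bibitem{hasselt} H. van Hasselt, Y. Doron, F. Strub, M. Hessel, N. Sonnerat, and J. Modayil, ``Deep reinforcement learning and the deadly triad,'' arXiv:1812.02648, 2018.

\bibitem{kumar} A. Kumar, R. Agarwal, D. Ghosh, and S. Levine, ``Implicit under-parameterization inhibits data-efficient deep reinforcement learning,'' in \emph{ICLR}, 2021.

\bibitem{du} S. S. Du, W. Hu, and J. D. Lee, ``Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced,'' in \emph{NeurIPS}, 2018.

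\bibitem{arora} S. Arora, N. Cohen, and E. Hazan, ``On the optimization of deep networks: Implicit acceleration by overparameterization,'' in \emph{ICML}, 2018.

\bibitem{ji} Z. Ji and M. Telgarsky, ``Gradient descent aligns the layers of deep linear networks,'' in \emph{ICLR}, 2019.

\bibitem{le} T. Le and S. Jegelka, ``Training invariances and the low-rank phenomenon: Beyond linear networks,'' in \emph{ICLR}, 2022.

\bibitem{glorot} X. Glorot and Y. Bengio, ``Understanding the difficulty of training deep feedforward neural networks,'' in \emph{AISTATS}, 2010.

\end{thebibliography}

\end{document}
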